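\documentclass[aps,prx,onecolumn,10pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\id}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Ephys}{E_{\mathrm F}^{\mathrm{phys}}}
\newcommand{\EG}{E_{\mathrm F}^{\mathrm{fG}}}

\begin{document}

\title{A short proof of fermionic nonadditivity in the parity basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Salek, Negari, Smith, Eisert, and Leung proved that, under parity
superselection and fermionic composition, $m$ copies of a certain two-mode
Gaussian state have entanglement of formation $\lceil m/2\rceil\log2$, and
that a Gaussian ensemble with flat marginals is optimal. We prove their
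theorem by a change of basis. Once Alice's Majorana operators are reordered
and written in the parity basis, her marginal in every branch of every
physical decomposition has a maximally mixed tensor factor on the last
$\lceil m/2\rceil$ qubits. Both bounds can be read off from this
factorization, with no covariance matrices and no degeneracy argument. In the
same basis, $m$ uses of the associated channel act on physical inputs as a
product of identity, dephasing, and completely depolarizing qubit channels.
This also recovers the known minimum output entropy, Holevo information, and
unassisted classical and quantum capacities of that channel.
\end{abstract}

\maketitle

\section{Introduction}

The entanglement of formation of a mixed state is the least average
entanglement of pure states from which it can be mixed~\cite{BDSW}. For
distinguishable systems, Shor showed that its additivity is equivalent to its
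strong superadditivity and to the additivity of minimum output entropy and of
Holevo information~\cite{Shor}. Hastings refuted all four statements with a
random construction~\cite{Hastings}.

For fermions, the pure states in a decomposition must have definite
parity~\cite{BCW,DAriano}, and additivity fails in a small and exactly
solvable example. Salek, Negari, Smith, Eisert, and Leung~\cite{Salek} proved
that a Gaussian state $\tau$ with one mode per party satisfies
\begin{equation}\label{eq:intro}
 \Ephys(\tau^{\otimes m})=\EG(\tau^{\otimes m})
 =\left\lceil\frac m2\right\rceil\log2\qquad(m\geq1).
\end{equation}
Here $\otimes$ is the fermionic product, $\Ephys$ allows all pure states of
definite parity, and $\EG$ allows only Gaussian ones. Non-Gaussian states
cannot be ignored in the lower bound, since they do reduce the formation
value of other Gaussian states~\cite{Adesso}.

The proof in Ref.~\cite{Salek}, the only one we know of, treats the two
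bounds by different methods. For the upper bound, an ensemble is evaluated
through covariance matrices and the modewise Gaussian entropy formula. For
the lower bound, the stabilizers of $\tau^{\otimes m}$ are split across the
cut to obtain, together with parity, $m+1$ anticommuting symmetries of
Alice's marginal. A lemma on such families then gives eigenvalue
multiplicities, and these give the entropy bound.

Here we replace both calculations by writing down the marginal. Alice's
marginal in any branch is an even polynomial in just $m$ of her $2m$ Majorana
operators. In a suitable basis these $m$ operators all end in the same string
of $\lceil m/2\rceil$ Pauli matrices. For $m=5$ they are
\begin{equation}\label{eq:example}
 XX\otimes XXX,\quad YX\otimes XXX,\quad ZX\otimes XXX,\quad
 IY\otimes XXX,\quad IZ\otimes XXX.
\end{equation}
The common tail cancels in every even product, so the marginal is maximally
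mixed on those qubits. This is the lower bound. It is attained by an ensemble
in which the remaining qubits are in a basis state. The same basis splits the
channel of Ref.~\cite{Salek} into one-qubit channels, so its communication
results follow as well.

The ingredients are known. The one-copy value is due to D'Ariano \emph{et
al.}~\cite{DAriano}. Regrouping the Majoranas of two copies into new local
modes appears in Ref.~\cite[Observation~4]{Spee}. The basis we use is the
parity basis of Bravyi and Kitaev~\cite{BK}, described in
Ref.~\cite[Sec.~III\,A]{SRL}, and the channel belongs to Bravyi's
family of fermionic product channels~\cite{BravyiCap}. Our optimal ensemble
is the matching ensemble of Ref.~\cite{Salek}. That paper also remarks, in
its treatment of Gaussian branches, that monomials anticommuting with a
stabilizer have zero mean. For the quantum capacity it uses the abstract
structure of the even Clifford algebra, separately for even and odd $m$. Our
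contribution is to notice that the reordered parity basis displays this
structure for all $m$ at once and thereby proves Eq.~\eqref{eq:intro}. No
result of Ref.~\cite{Salek} is assumed. We do not revisit its other results,
such as those on noisy states and Bell violation.

Section~\ref{sec:setting} recalls the setting and the parity basis.
Section~\ref{sec:formation} proves Eq.~\eqref{eq:intro}.
Section~\ref{sec:channel}, which is not needed for that proof, treats the
channel.

\section{Fermionic setting and entanglement measures}
\label{sec:setting}

\subsection{Modes, parity, and Gaussian states}

We use only standard facts; see, for example, Ref.~\cite{BravyiFLO}. A system
of $n$ modes has a $2^n$-dimensional Hilbert space and $2n$ Majorana
operators $\gamma_1,\ldots,\gamma_{2n}$, which are pairwise anticommuting
Hermitian unitaries. The parity $P=(-\ii)^n\gamma_1\cdots\gamma_{2n}$
commutes with even monomials in the Majoranas and anticommutes with odd ones.
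A state is \emph{physical} if it commutes with $P$. The fermionic product of
physical states on disjoint sets of modes is the product of their polynomials
in the Majoranas of the joint system.

The ordered monomials form an orthogonal operator basis. If Alice holds $m$
of the modes, her marginal of a pure state $\ket\psi$ is therefore
\begin{equation}\label{eq:marginal}
 \psi_A=2^{-m}\sum_\Gamma\bra\psi\Gamma^\dagger\ket\psi\,\Gamma,
\end{equation}
where $\Gamma$ runs over the ordered monomials in her Majoranas.

Any division of all the Majoranas into pairs $(u,v)$ defines modes with
annihilation operators $(u+\ii v)/2$. The \emph{Fock basis of the pairing}
is the occupation basis of these modes, that is, the joint eigenbasis of the
bilinears $-\ii uv$. As occupation states, its vectors are Gaussian: their
moments obey Wick's rule. They have definite parity, because $P$ is the
product of the bilinears up to sign.

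\subsection{Physical and Gaussian entanglement of formation}

A \emph{physical decomposition} of a bipartite state is an expression
$\rho=\sum_ip_i\ket{\psi_i}\bra{\psi_i}$ with $p_i>0$ in which each unit
vector $\ket{\psi_i}$, called a \emph{branch}, is an eigenvector of $P$. With
$S$ the von Neumann entropy, $\Ephys(\rho)$ is the infimum of
$\sum_ip_iS(\psi_{i,A})$ over physical decompositions. Requiring in addition
that every branch be Gaussian defines $\EG(\rho)$. Thus $\Ephys\leq\EG$.

\subsection{The parity basis}

Let $a_1,\ldots,a_{2m}$ be the Majoranas of $m$ modes, listed in any order.
Take the Fock basis $\ket{n_1,\ldots,n_m}$ of the pairing
$(a_1,a_2),(a_3,a_4),\ldots$, and label its vectors by the partial sums
\[
 z_j=n_1+\cdots+n_j\pmod2,\qquad z_0=0.
\]
This is the \emph{parity basis}. We regard $z_1,\ldots,z_m$ as $m$ qubits.
With the usual Fock-basis signs, $a_{2j-1}$ and $a_{2j}$ flip $n_j$ with
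phases $(-1)^{z_{j-1}}$ and $\ii(-1)^{z_j}$, respectively. Flipping $n_j$
flips $z_j,\ldots,z_m$. Hence, with $Z_0=\id$,
\begin{equation}\label{eq:strings}
 a_{2j-1}=Z_{j-1}X_jX_{j+1}\cdots X_m,\qquad
 a_{2j}=Y_jX_{j+1}\cdots X_m.
\end{equation}
In particular, $a_\ell$ acts as $X$ on every qubit whose index exceeds
$\ell/2$. From now on put $q=\lfloor m/2\rfloor$ and $k=\lceil m/2\rceil$.
Then
\begin{equation}\label{eq:tail}
 a_\ell=g_\ell\otimes X^{\otimes k}\qquad(1\leq\ell\leq m),
\end{equation}
where $g_\ell$ acts on the first $q$ qubits. Tensor products of qubit
operators, as here, are ordinary ones.

\section{Exact entanglement of formation}
\label{sec:formation}

Let Alice hold $\gamma_1,\gamma_2$ and Bob hold $\gamma_3,\gamma_4$, and let
\[
 \tau=\tfrac14(\id-\ii\gamma_2\gamma_3).
\]
This is the equal mixture of the Bell states $(\ket{00}+\ket{11})/\sqrt2$ and
$(\ket{01}+\ket{10})/\sqrt2$. In the $j$th of $m$ copies, give
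$\gamma_1,\gamma_2,\gamma_3,\gamma_4$ the names $a_j,a_{m+j},b_{m+j},b_j$.
Alice holds the $a$'s and Bob the $b$'s, and each list starts with the $m$
Majoranas that do not occur in the state. Then
\begin{equation}\label{eq:state}
 \tau^{\otimes m}=4^{-m}\prod_{j=1}^m(\id+Q_j),\qquad
 Q_j=-\ii a_{m+j}b_{m+j}.
\end{equation}

\begin{theorem}[Formation value; Theorem III.1 of Ref.~\cite{Salek}]
\label{thm:main}
For every $m\geq1$,
\[
 \Ephys(\tau^{\otimes m})=\EG(\tau^{\otimes m})
 =\left\lceil\frac m2\right\rceil\log2.
\]
The value is attained by a decomposition into pure Gaussian states whose
marginals are maximally mixed on subspaces of dimension
$2^{\lceil m/2\rceil}$. In particular, one copy and two copies both have
value $\log2$, so neither quantity is additive or strongly superadditive.
\end{theorem}

\subsection{The marginal of a branch}

\begin{lemma}[Factorization]\label{lem:factor}
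Let $\ket\psi$ be a branch of any physical decomposition of
$\tau^{\otimes m}$. In Alice's parity basis,
\begin{equation}\label{eq:factor}
 \psi_A=\omega\otimes(\id_2/2)^{\otimes k}
\end{equation}
for some state $\omega$ of the first $q$ qubits.
\end{lemma}

\begin{proof}
Each $Q_j$ has mean $1$ in $\tau^{\otimes m}$. This is its largest
eigenvalue, so every branch satisfies $Q_j\ket\psi=\ket\psi$. Also
$P\ket\psi=\pm\ket\psi$. An operator that anticommutes with $P$ or with some
$Q_j$ thus has mean zero in $\ket\psi$. Among Alice's monomials, the odd ones
anticommute with $P$, and those containing $a_{m+j}$ anticommute with $Q_j$.
Only even monomials in $a_1,\ldots,a_m$ remain in Eq.~\eqref{eq:marginal}. By
Eq.~\eqref{eq:tail}, each of them is the identity on the last $k$ qubits.
\end{proof}

\subsection{The matching ensemble and its optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
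\emph{Achievability.} Pair $a_{m+j}$ with $b_{m+j}$ for each $j$, and divide
the list $a_1,\ldots,a_m,b_1,\ldots,b_m$ into consecutive pairs. By
Eq.~\eqref{eq:state}, $\tau^{\otimes m}$ is diagonal in the Fock basis of
this pairing, which gives a physical decomposition with Gaussian branches.
The pairing contains $(a_{2j-1},a_{2j})$ for $j\leq q$. Each branch therefore
has definite values of Alice's $n_1,\ldots,n_q$, and hence of
$z_1,\ldots,z_q$. So $\omega$ in Eq.~\eqref{eq:factor} is a basis state, and
$\psi_A$ is maximally mixed on a subspace of dimension $2^k$. Thus
$\EG(\tau^{\otimes m})\leq k\log2$.

\emph{Converse.} By Eq.~\eqref{eq:factor}, every branch of every physical
decomposition has $S(\psi_A)=S(\omega)+k\log2\geq k\log2$. Thus
$k\log2\leq\Ephys(\tau^{\otimes m})\leq\EG(\tau^{\otimes m})$.
\end{proof}

\begin{corollary}[R\'enyi orders and regularization]
Theorem~\ref{thm:main} remains true when $S$ is replaced by the R\'enyi
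entropy $S_\alpha$ of any order $\alpha\in(0,\infty]$. In each case the value
per copy tends to $\frac12\log2$.
\end{corollary}

\begin{proof}
Equation~\eqref{eq:factor} gives $S_\alpha(\psi_A)=S_\alpha(\omega)+k\log2$,
and $S_\alpha(\omega)\geq0$ with equality for pure $\omega$.
\end{proof}

\section{Exact communication consequences}
\label{sec:channel}

\subsection{The channel in the parity basis}

The one-mode channel $\mathcal N$ of Ref.~\cite{Salek} transmits the first
Majorana of a mode and erases the second. For $m$ uses, call the two
Majoranas of mode $j$ by the names $a_j$ and $a_{m+j}$, at both input and
output. The fermionic power $\Phi_m=\mathcal N^{\otimes m}$ is the linear map
that fixes the ordered monomials in $a_1,\ldots,a_m$ and sends all other
ordered monomials to zero. In the parity basis $P=\pm Z_m$, with a sign that
comes from the reordering.

\begin{lemma}[Product form]\label{lem:channel}
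On even operators, and in particular on physical states, $\Phi_m$ agrees in
the parity basis with the product of qubit channels
$\Lambda=\Lambda_1\otimes\cdots\otimes\Lambda_m$, where
\[
 \Lambda_j(\xi)=
 \begin{cases}
  \xi,&j<m/2,\\
  (\xi+Z\xi Z)/2,&j=m/2,\\
  (\Tr\xi)\,\id_2/2,&j>m/2.
 \end{cases}
\]
\end{lemma}

\begin{proof}
We ignore phases, so that monomials correspond one-to-one to Pauli strings.
Each of the two maps either fixes or annihilates each string. The even
strings fixed by $\Phi_m$ are the products of the bilinears
$a_\ell a_{\ell+1}$ with $\ell<m$. By Eq.~\eqref{eq:strings}, these bilinears
are the first $m-1$ terms of the sequence
$Z_1,X_1,Z_1Z_2,X_2,Z_2Z_3,\ldots$. They generate the same strings as the
$Z_j$ with $j\leq m/2$ together with the $X_j$ with $j<m/2$. These are
exactly the strings fixed by $\Lambda$.
\end{proof}

\subsection{Optimal codes and capacities}

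All codes below use the $m$ channels in parallel and have no shared
entanglement. A classical code assigns a physical input to each of $M$
equiprobable messages and decodes with any measurement. A quantum code
transmits a $D$-dimensional subspace of fixed parity, using an encoder and a
decoder whose Kraus operators each have definite parity. Its entanglement
fidelity is $F_{\mathrm e}=D^{-2}\sum_i|\Tr K_i|^2$, where the $K_i$ are Kraus
operators of the whole protocol compressed to that subspace.

\begin{theorem}[Communication values; Sec.~IV of Ref.~\cite{Salek}]
For every $m\geq1$ the following hold.
\begin{enumerate}
\item Over physical inputs, $\Phi_m$ has minimum output entropy
$\lceil m/2\rceil\log2$, at every R\'enyi order $\alpha\in(0,\infty]$, and
Holevo information $\lfloor m/2\rfloor\log2$. Even pure Gaussian inputs attain
both.
\item Every classical code has success probability at most
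$2^{\lfloor m/2\rfloor}/M$, and $M=2^{\lfloor m/2\rfloor}$ is achievable with
zero error.
\item Every quantum code has $F_{\mathrm e}\leq2^{\lfloor(m-1)/2\rfloor}/D$,
and $D=2^{\lfloor(m-1)/2\rfloor}$ is achievable with $F_{\mathrm e}=1$.
\end{enumerate}
Consequently the unassisted classical and quantum capacities of $\mathcal N$
are one half bit and one half qubit per mode. Both are attained with zero
error, and both obey a strong converse.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:channel}, the output of every physical input has the form
$\omega\otimes(\id_2/2)^{\otimes k}$. Its entropy is at least $k\log2$ at
every order, so the Holevo information is at most $(m-k)\log2=q\log2$. The
output is also at most $2^{-k}\id$, so a measurement $\{E_x\}$ succeeds with
probability at most $M^{-1}2^{-k}\sum_x\Tr E_x=2^q/M$. Now send the basis
states $\ket{z_1,\ldots,z_m}$, with $z_1,\ldots,z_q$ uniformly random and the
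other bits fixed so that $P=+1$. They are Fock states and hence Gaussian.
Their $2^q$ outputs are orthogonal and each has entropy $k\log2$. This proves
the first two parts.

For the third part, $\Lambda$ is the identity on the first
$k-1=\lfloor(m-1)/2\rfloor$ qubits. Encode in these, and fix the other qubits
in a basis state $\ket w$. This fixes $z_m$ and hence the parity. Decode by
resetting the other qubits, using the Kraus operators
$\id\otimes\ket w\bra{w'}$ with $w'$ ranging over bit strings. Each commutes
or anticommutes with $P=\pm Z_m$, so this is an allowed code, and it is exact.

Conversely, any allowed encoder maps operators on the logical subspace to
even operators, so we may replace $\Phi_m$ by $\Lambda$. Dephasing and
complete depolarization have rank-one Kraus operators. The $K_i$ can
therefore be chosen with rank at most $2^{k-1}$, and the Cauchy--Schwarz
inequality gives
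\[
 F_{\mathrm e}\leq D^{-2}\,2^{k-1}\sum_i\Tr K_i^\dagger K_i\leq2^{k-1}/D.
\]
Since $q/m$ and $(k-1)/m$ tend to $1/2$, the capacities and strong converses
follow.
\end{proof}

\section{Discussion}

The value $\lceil m/2\rceil\log2$ counts the qubits in the common tail of
Eq.~\eqref{eq:tail}. Superselection enters the lower bound at one point: it
removes the odd monomials, in which the tails would not cancel. The
factorization also describes the case of equality. A physical decomposition
is optimal exactly when $\omega$ is pure in every branch.

The argument relies on each branch being an eigenvector of all the $Q_j$.
This fails for the full-rank states $(\id-\ii t\gamma_2\gamma_3)/4$ with
$0<t<1$. Their one- and two-copy values are computed in Ref.~\cite{Salek},
and the present proof does not address them.

\end{document}
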